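\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\LIM}{\operatorname{LIM}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
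\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\bb}{\mathbf b}
\allowdisplaybreaks

\title{\textsf{On the converse of Opial's Lemma\\
for gradient methods with constant coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order methods with finite memory and constant coefficients,
under standard well-posedness and consistency conditions. The objective is a
sum of convex functions, all but at most one of which have Lipschitz gradients.
Suppose that the residual of such a method tends to zero, in every Hilbert
space and from every starting state, whenever the objective has arbitrarily
small subgradients. We prove that on every solvable problem the iterates are
then quasi-Fej\'er monotone, hence Opial, and converge weakly. Moreover, the
objective error and the norm of the residual are both $o(1/n)$. Neither
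nonexpansiveness, nor boundedness, nor a Lyapunov function is assumed. For a
single function, it suffices to check the hypothesis on solvable problems.
For methods that use one gradient of one smooth function per iteration, we
obtain a converse of Opial's Lemma: the method converges weakly to a minimizer
on all solvable problems if and only if it satisfies the hypotheses of that
lemma on all of them. As an application, the Douglas--Rachford algorithm with
one smooth term has both $o(1/n)$ rates for every step size.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47J26, 90C25; Secondary 47H05, 47H09, 65K10.}

\section{Introduction}

In what follows,
\begin{equation}
\text{$X$ stands for an arbitrary real Hilbert space.}
\end{equation}
Let $C\subseteq X$ be nonempty. Following Arakcheev and Bauschke \cite{AB}, we
call a sequence $(x_n)$ \emph{Opial with respect to $C$} if $(\|x_n-c\|)$
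converges for each $c\in C$. The name refers to the following classical tool.

\begin{fact}[Opial's Lemma]\label{f:opial}
{\rm(See \cite{Opial} and \cite[Corollary~2.3]{AB}.)}
A sequence that is Opial with respect to $C$ and has no weak cluster point
outside $C$ converges weakly to a point of $C$.
\end{fact}

The Opial property is usually obtained from something stronger, such as
Fej\'er monotonicity or \emph{quasi-Fej\'er monotonicity of type~I}
\cite{Comb}:
\begin{equation}\label{e:qF}
(\exists\,(\varepsilon_n)\in\ell^1_+)(\forall c\in C)(\forall n\in\NN)\quad
\|x_{n+1}-c\|\le\|x_n-c\|+\varepsilon_n .
\end{equation}
For individual sequences these notions are different. An Opial sequence need
not be quasi-Fej\'er monotone, and a weakly convergent sequence need not be
Opial with respect to any set \cite[Examples~1.4 and 2.15]{AB}; see also
\cite{AB2}.

The sequences of interest, however, come from algorithms that are meant to
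work on a whole class of problems. One typically shows first that a residual
tends to zero, which places the weak cluster points in the solution set.
Convergence of the iterates then requires a separate argument. That argument
can be hard to find, as it was for Nesterov's method and FISTA
\cite{JR,BFN,BM}. It may also not exist: gradient descent with exact line
search can fail to converge \cite{BP}.

\emph{Our aim is to show that for methods with constant coefficients, and
objectives with at most one nonsmooth term, the first step already implies the
second.}

To make this precise, let $\mathcal F_\infty(X)$ be the set of proper lower
semicontinuous convex functions on $X$. For $0<\ell<\infty$, let
$\mathcal F_\ell(X)$ be the set of convex functions with an $\ell$-Lipschitz
gradient. We fix
\begin{equation}
L=(L_1,\dots,L_m),\quad\text{where}\quad 0<L_1\le\infty
\quad\text{and}\quad 0<L_i<\infty\ \text{ for } i\ge2,
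\end{equation}
and we agree that $1/\infty=0$.

\begin{definition}[problem]
A \emph{problem} (of class $L$) consists of a real Hilbert space $X$ and
functions $f_i\in\mathcal F_{L_i}(X)$, $1\le i\le m$. We set
$F:=f_1+\dots+f_m$ and $C:=\operatorname{argmin}F$. The problem is
\emph{solvable} if $C\neq\varnothing$, and \emph{nearly solvable} if $0$
belongs to $\overline{\ran}\,\partial F=\overline{\dom}\,F^*$.
\end{definition}

We describe algorithms in the state-space form of \cite{LRP,UBTG}, but allow
each function to be evaluated several times per iteration. Real matrices act
on tuples of vectors in the usual way.

\begin{definition}[method]\label{d:method}
A \emph{method} consists of a surjection
$\tau\colon\{1,\dots,q\}\to\{1,\dots,m\}$ and matrices $A\in\RR^{d\times d}$,
$B\in\RR^{d\times q}$, $E\in\RR^{q\times d}$, $D\in\RR^{q\times q}$ with the
following properties. Here $a_\tau:=(a_{\tau(j)})_{j\le q}$ and
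$\one:=(1,\dots,1)$.
\begin{enumerate}[label={\rm(M\arabic*)}]
\item\label{M1} $D$ is lower triangular, $D_{jj}\le0$, and $D_{jj}<0$ when
$L_{\tau(j)}=\infty$.
\item\label{M2} $A^n\to e\pi^\top$, where $e,\pi\in\RR^d$, $\pi^\top e=1$, and
$Ee=\one$.
\item\label{M3} If $a\in\RR^m$ and $\sum_ia_i=0$, then some $z\in\RR^d$
satisfies $Az+Ba_\tau=z$ and $Ez+Da_\tau=0$.
\end{enumerate}
A \emph{trajectory} is a sequence $(z_n,u_n,x_n)_{n\in\NN}$ in
$X^d\times X^q\times X^q$ such that
\begin{equation}\label{e:traj}
z_{n+1}=Az_n+Bu_n\quad\text{and}\quad x_n=Ez_n+Du_n.
\end{equation}
It is an \emph{orbit} of a problem if
$u_{n,j}\in\partial f_{\tau(j)}(x_{n,j})$ for all $n$ and $j$.
\end{definition}

Condition \ref{M1} says that an iteration consists of successive gradient and
proximal evaluations. Condition \ref{M2} says that, when all $f_i$ vanish, the
state converges to one that encodes a single point. Condition \ref{M3}, which
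is void for $m=1$, says that every solution corresponds to a fixed point. A
scheme with periodic coefficients is treated by regarding a period as one
iteration.

For each $i$, fix an index $j(i)\in\tau^{-1}(i)$ and write
$x_n^i:=x_{n,j(i)}$ and $u_n^i:=u_{n,j(i)}$. We set
\begin{equation}
g_n:=\sum_{i=1}^m u_n^i\quad\text{and}\quad
r_n:=\big(z_{n+1}-z_n,\ g_n,\ (u_{n,j}-u_{n,l})_{\tau(j)=\tau(l)}\big),
\end{equation}
and we call $r_n$ the \emph{residual}. For $m=1$, the condition $r_n\to0$ just
means $u_n\to0$ (Lemma~\ref{l:lin}).

\begin{definition}[regular method]
A method is \emph{regular} if $r_n\to0$ for every orbit of every nearly
solvable problem.
\end{definition}

Our main results are collected in the table below. Each hypothesis concerns
all Hilbert spaces and all starting states $z_0$.

\begin{center}\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.36\textwidth}
>{\raggedright\arraybackslash}p{.42\textwidth}l@{}}
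\toprule
Hypothesis & Conclusion & Where\\
\midrule
the method is regular &
on solvable problems: \eqref{e:qF}, the Opial property, weak convergence,
$F(x^1_n)-\min F=o(1/n)$, and $\|r_n\|=o(1/n)$ & Theorem~\ref{t:main}\\[3pt]
$m=1$, and $u_n\to0$ on solvable problems &
the method is regular & Theorem~\ref{t:key}\\[3pt]
$q=m$, and $r_n\to0$ on solvable problems with slightly larger
$L_2,\dots,L_m$ &
the method is regular & Theorem~\ref{t:key}\\[3pt]
$q=m=1$, $L_1<\infty$, and on solvable problems $(x_n)$ is bounded with weak
cluster points in $C$ &
the method is regular; in particular, $(x_n)$ is Opial &
Theorem~\ref{t:conv}\\
\bottomrule
\end{tabular}
\end{center}

The last row contains a converse of Opial's Lemma. For these methods, the
distinctions between weakly convergent, Opial and quasi-F\'ejer sequences
disappear. The first row also gives new rates for methods already known to
converge. For the Douglas--Rachford algorithm with one smooth term, Davis and
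Yin \cite{DY} obtained the two last-iterate $o(1/n)$ rates for sufficiently
small step sizes. Example~\ref{ex:DR} removes this restriction. We make no
claim about methods such as FISTA, whose coefficients vary with $n$ and are not
periodic.

Let us comment on earlier work. Opial \cite{Opial} deduced weak convergence
from asymptotic regularity for \emph{nonexpansive} mappings. In our setting,
nonexpansiveness is replaced by the requirement that regularity hold on all
problems. Upadhyaya, Banert, Taylor, and Giselsson \cite{UBTG} characterize
when a method has a quadratic Lyapunov inequality of a prescribed form, which
is a sufficient condition for convergence. Grimmer and Wang \cite{GW} show
that a given primal rate entails a primal-dual guarantee; we assume no rate.

The closest converse theorem known to us is that of Kharitenko and Scherer
\cite{KS}. They prove that a multiplier test for Lur'e systems with a stable
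linear part is exact when all dimensions are admitted. Here the linear part
has the eigenvalue $1$, minimizers need not be unique, and the difficulty lies
in the slow motion along the solution set. We use convex interpolation as in
\cite{THG}. The idea of combining time shifts of a trajectory comes from
Megretski and Treil \cite{MT} and, for cycles of the heavy-ball method, from
Goujaud, Taylor, and Dieuleveut \cite{GTD}. The main new step is to remove a
possibly unbounded drift from the combined trajectory without losing cyclic
monotonicity.

Section~\ref{s:basic} contains elementary properties of trajectories.
Section~\ref{s:key} establishes the key estimate, from which
Section~\ref{s:opial} derives the Opial property and the converse.
Section~\ref{s:ex} gives an application and limiting examples. For unexplained
notation and standard convex analysis, see \cite{BC}.

\section{Trajectories and orbits}\label{s:basic}

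From now on a method is fixed. The letter $K$ denotes positive constants that
depend only on the method and on $L$, and may change from line to line. A
quantity is \emph{linear in} another if it is obtained from it by a matrix that
depends only on the method and on $L$.

For $\varphi\in\mathcal F_\infty(X)$, write
$\env_\ell\varphi:=\varphi\mathbin{\square}\frac{\ell}{2}\|\cdot\|^2$ if
$\ell<\infty$, and $\env_\infty\varphi:=\varphi$. The next fact combines
Moreau's envelope calculus with Rockafellar's theorem on cyclic monotonicity.

\begin{fact}[interpolation]\label{f:int}
{\rm(See \cite[Chapters~12, 18, and 22]{BC} and \cite{THG}.)}
Let $0<\ell\le\infty$.
\begin{enumerate}
\item The members of $\mathcal F_\ell(X)$ are exactly the functions
$f=\env_\ell\varphi$ with $\varphi\in\mathcal F_\infty(X)$. The functions $f$
and $\varphi$ have the same minimizers, $\dom f^*=\dom\varphi^*$, and
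$u\in\partial f(x)\Leftrightarrow u\in\partial\varphi(x-u/\ell)$.
\item A nonempty set $G\subseteq X\times X$ lies in the graph of $\partial f$
for some $f\in\mathcal F_\ell(X)$ if and only if every cycle
$(\xi_0,\eta_0),\dots,(\xi_N,\eta_N)=(\xi_0,\eta_0)$ in $G$ satisfies
\begin{equation}\label{e:cyc}
\sum_{k<N}\Big(\scal{\eta_k}{\xi_{k+1}-\xi_k}
+\tfrac1{2\ell}\|\eta_{k+1}-\eta_k\|^2\Big)\le0 .
\end{equation}
\end{enumerate}
\end{fact}

Given a linear isometry $\sigma$ of a Hilbert space into itself, we call a
sequence $(w_n)$ \emph{stationary} if $w_{n+1}=\sigma w_n$ for all $n$. For
tuples this is meant entrywise. The \emph{mean} of a sequence is the strong
limit of its Ces\`aro averages.

\begin{lemma}\label{l:erg}
A stationary sequence has a mean, and this mean is fixed by $\sigma$. If
$(w_n)$ is bounded and has stationary increments, then it has a mean $\bar w$,
and $(w_n-\bar w)$ is stationary.
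\end{lemma}
\begin{proof}
The first assertion is von Neumann's mean ergodic theorem. In the second,
$(w_n)$ is a bounded orbit of the affine isometry $w\mapsto w_1+\sigma(w-w_0)$.
A weak cluster point $w^*$ of its Ces\`aro averages is a fixed point of this
map. Hence $(w_n-w^*)$ is stationary, and the first assertion applies.
\end{proof}

By \ref{M2}, we have $\ker(A-I)=\RR e$ and $\ran(A-I)=\{\pi\}^\perp$. By
\ref{M3}, $\pi^\top Ba_\tau=0$ whenever $\sum_ia_i=0$. So there is a number
$h$, the \emph{effective step size}, such that
\begin{equation}\label{e:h}
(\forall a\in\RR^m)\quad\pi^\top Ba_\tau=-h\textstyle\sum_ia_i .
\end{equation}
With a trajectory we associate
\begin{gather}
y_n:=\pi^\top z_n,\qquad b^i_n:=x^i_n-x^1_n,\qquad
p_{n,j}:=x_{n,j}-u_{n,j}/L_{\tau(j)},\\
s_n:=\big(z_{n+1}-z_n+heg_n,\ u_{n+1}-u_n,\
(u_{n,j}-u_{n,l})_{\tau(j)=\tau(l)}\big).
\end{gather}
The tuple $s_n$ measures the deviation from uniform motion with velocity
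$-hg_n$.

\begin{lemma}[trajectories]\label{l:lin}
The following hold for all trajectories.
\begin{enumerate}
\item\label{lin1} $r_n$ is linear in $(s_n,g_n)$, and $x_{n,j}-x_{n,l}$ is
linear in $r_n$.
\item\label{lin2} $x_{n+1,j}-x_{n,j}+hg_n$ and $g_{n+1}-g_n$ are linear in
$s_n$.
\item\label{lin3} $z_n-ex_n^1$ and $y_n-x_n^1$ are linear in $(r_n,u_n)$. If
$q=m$, then $y_{n+1}=y_n-hg_n$.
\item\label{lin4} If $(u_n)$ is bounded, then so is $(r_n)$. If $u_n\to0$,
then $r_n\to0$.
\item\label{lin5} There are a matrix $Z$ and numbers $\omega_j$ with the
following property. For $a\in X^m$, $c\in X$, and $v:=\sum_ia_i$, the formulas
$z_n:=Za+e(c-nhv)$ and $u_n:=a_\tau$ define a trajectory with $s_n=0$,
$g_n=v$, and
\[
x_{n,j}-x_{n',l}=-(\theta_{n,j}-\theta_{n',l})v,
\quad\text{where}\quad\theta_{n,j}:=hn-\omega_j .
\]
We call it a \emph{drift} with data $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
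A linear map on $\RR^d\times\RR^q$ that vanishes on the kernel of another one
factors through it. So consider $X=\RR$. If $r_n=0$, then $u_n=a_\tau$ with
$\sum_ia_i=0$, and $z_n$ differs from the vector in \ref{M3} by a multiple of
$e$. Hence $x_n\in\RR\one$. If also $u_n=0$, then $z_n=ex_n^1$. Together with
the definitions and \eqref{e:h}, this gives \ref{lin1} and \ref{lin3}.

\ref{lin2}: Take differences in $x_n=Ez_n+Du_n$ and use $Ee=\one$.

\ref{lin4}: The vector $\zeta_n:=z_n-ey_n$ satisfies
$\zeta_{n+1}=(A-e\pi^\top)\zeta_n+(I-e\pi^\top)Bu_n$. The spectral radius of
$A-e\pi^\top$ is less than $1$, and $z_{n+1}-z_n=(A-I)\zeta_n+Bu_n$.

\ref{lin5}: By \eqref{e:h}, we can choose $Z$ with
$(A-I)Za+Ba_\tau=-he\sum_ia_i$ for all $a$. This gives a trajectory with
$s_n=0$ and $g_n=v$. Now apply \ref{lin1} and \ref{lin2}.
\end{proof}

\begin{lemma}[orbits]\label{l:orb}
For every problem and every $z_0\in X^d$ there is exactly one orbit, and
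\begin{equation}\label{e:lip}
\|s_n\|+\|r_{n+1}\|\le K\|r_n\|.
\end{equation}
If $h>0$, then the numbers
$\Phi_n:=\sum_i\big(f_i(x_n^i)-\scal{u_n^i}{b_n^i}\big)$ satisfy
\begin{align}
&F(x_n^1)-K\|r_n\|^2\le\Phi_n\le F(x_n^1),\label{e:P1}\\
&(\forall c\in X)\quad F(c)\ge\Phi_n+\scal{g_n}{c-x_n^1},\label{e:P2}\\
&\Phi_{n+1}-\Phi_n\le-h\|g_n\|^2+K\|s_n\|\|r_n\|
\le-\|r_n\|^2/K+K\|s_n\|^2;\label{e:P3}
\end{align}
moreover,
\begin{equation}\label{e:gmon}
\|g_{n+1}\|^2\le\|g_n\|^2+K\|s_n\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $w\in X^q$. By \ref{M1}, the system
\begin{equation}\label{e:sys}
u_j\in\partial f_{\tau(j)}\big((w+Du)_j\big)\qquad(1\le j\le q)
\end{equation}
is solved one line at a time by a gradient or a proximal evaluation. Its
solution $u$ is unique and is a $K$-Lipschitz function of $w$. Thus orbits
exist and are unique, and $\|u_{n+1}-u_n\|\le K\|z_{n+1}-z_n\|$. Since $r_n$
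is linear in $(z_n,u_n)$, we get \eqref{e:lip}.

Adding the subgradient inequalities at the points $x_n^i$ gives \eqref{e:P2}
and the right half of \eqref{e:P1}. The left half follows from the descent
lemma for $f_2,\dots,f_m$, because $b_n^1=0$ and $\|b_n^i\|\le K\|r_n\|$.

Next, $f_i(x^i_{n+1})-f_i(x^i_n)\le\scal{u^i_{n+1}}{x^i_{n+1}-x^i_n}$ yields
\[
\Phi_{n+1}-\Phi_n\le\scal{g_{n+1}}{x^1_{n+1}-x^1_n}
-\sum_i\scal{u^i_{n+1}-u^i_n}{b^i_n}.
\]
Now \eqref{e:P3} follows from Lemma~\ref{l:lin}\ref{lin1}\ref{lin2},
\eqref{e:lip}, and Young's inequality. Finally, by monotonicity,
\[
0\le\sum_i\scal{u^i_{n+1}-u^i_n}{x^i_{n+1}-x^i_n}
\le-h\scal{g_{n+1}-g_n}{g_n}+K\|s_n\|^2,
\]
which implies \eqref{e:gmon}.
\end{proof}

\begin{example}\label{ex:h}
Suppose that $h\le0$. On $X=\RR$, take $f_1:=\env_{L_1}\max\{\cdot,0\}$ and
$f_i:=0$ for $i\ge2$. For large $c$, the drift with data $(1,0,\dots,0)$
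satisfies $x_{n,j}\ge1+1/L_1$ for all $n$ and $j$. It is therefore an orbit of
this solvable problem. It has $g_n\equiv1$, and it stays at distance at least
$1$ from $C$.
\end{example}

\section{Stationary orbits and the key estimate}\label{s:key}

The following alternative is the heart of the paper.

\begin{theorem}[alternative]\label{t:alt}
Suppose that $h>0$. Then at least one of the following holds.
\begin{enumerate}
\item\label{alt1} There is $\kappa>0$ such that every orbit of every problem
satisfies
\begin{equation}\label{e:window}
(\forall N\ge1)\quad
\sum_{n<N}\|s_n\|^2\le\kappa\big(\|r_0\|^2+\|r_N\|^2\big).
\end{equation}
\item\label{alt2} Some problem, on a separable space $Y$ with a linear
isometry $\sigma$, has an orbit such that $(s_t,g_t)_{t\in\NN}$ is stationary,
$\|s_t\|\equiv1$, $\|x_t\|=o(t)$, and $\|u_t\|=O(\sqrt t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that \ref{alt1} fails. An orbit multiplied by $\lambda>0$ is an orbit
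for the functions $\lambda^2f_i(\cdot/\lambda)$. Hence there are orbits and
integers $N$, both depending on an index $\nu$ that we suppress, such that
\[
\sum_{n<N}\|s_n\|^2=1\quad\text{and}\quad\|r_0\|+\|r_N\|\to0
\quad\text{as }\nu\to\infty .
\]

\emph{Step 1: Stacking the time shifts.}\\
Set $\bz_t:=(z_{t+n})_{n<N}$, and define $\bu_t,\bx_t,\bg_t,\bs_t,\bb_t$ in the
same way. This is an orbit in $X^N$ for the functions
$(w_n)_{n<N}\mapsto\sum_nf_i(w_n)$, which again form a problem of class $L$.

By \eqref{e:lip}, $\|r_t\|+\|r_{N+t}\|\to0$ as $\nu\to\infty$, for each fixed
$t$. Let $\boldsymbol\xi_t$ and $\boldsymbol\eta_t$ be any two entries of
$(\bs_t,\bg_t)$. For fixed $t$ and $t'$, it follows that
\begin{equation}\label{e:shift}
\scal{\boldsymbol\xi_{t+1}}{\boldsymbol\eta_{t'+1}}
-\scal{\boldsymbol\xi_t}{\boldsymbol\eta_{t'}}
=\scal{\xi_{N+t}}{\eta_{N+t'}}-\scal{\xi_t}{\eta_{t'}}\to0 .
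\end{equation}
In particular,
\begin{equation}\label{e:norms}
\|\bs_t\|\to1\quad\text{and}\quad\|\bg_t\|^2-\|\bg_0\|^2\to0 .
\end{equation}
Note that $\|\bg_0\|$ may tend to infinity. The unstacked orbits will not be
used again.

\emph{Step 2: Passing to a limit.}\\
Call a vector \emph{tame} if it is a finite linear combination of entries of
$\bs_0,\bs_1,\dots$ with coefficients independent of $\nu$. Tame vectors are
bounded in $\nu$.

Subtract from $(\bz,\bu,\bx)$ the drift with data $a:=(\bu_0^i)_{i\le m}$ and
$c:=\pi^\top(\bz_0-Za)$. Denote the resulting trajectory by
$(\hat\bz,\hat\bu,\hat\bx)$. This does not change $\bs_t$. The entries
$\hat\bu_{t,j}=\bu_{t,j}-\bu_0^{\tau(j)}$ are tame. So are those of
$\hat\bz_0$, because
\[
\pi^\top\hat\bz_0=0\quad\text{and}\quad
(A-I)\hat\bz_0=(\bz_1-\bz_0+he\bg_0)-B\hat\bu_0 .
\]
By \eqref{e:traj}, all entries of $\hat\bz_t$ and $\hat\bx_t$ are tame as well.
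Lemma~\ref{l:lin}\ref{lin5} gives
\begin{equation}\label{e:split}
\bx_{t,j}-\bx_{t',l}=\hat\bx_{t,j}-\hat\bx_{t',l}
-(\theta_{t,j}-\theta_{t',l})\bg_0 .
\end{equation}

After passing to a diagonal subsequence, all inner products between entries of
$\bs_0,\bs_1,\dots$ converge. The limits form a positive semidefinite kernel.
They are therefore the inner products of the entries of tuples
$s_0,s_1,\dots$ whose closed span is a separable Hilbert space $Y$. By
\eqref{e:shift}, there is a linear isometry $\sigma\colon Y\to Y$ for which
$(s_t)$ is stationary, and $\|s_t\|=1$.

Every tame vector has a counterpart in $Y$, and linear identities between tame
vectors pass to their counterparts. We thus obtain a trajectory
$(\hat z,\hat u,\hat x)$ in $Y$ with associated sequence $(s_t)$. The vector
$\hat g_t:=\sum_i\hat u^i_t$ is the counterpart of $\bg_t-\bg_0$, and
$(\hat g_t)$ has stationary increments. Set $\gamma_t:=\|\hat g_t\|$. Then
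$\|\hat g_k-\hat g_t\|=\gamma_{k-t}$ for $t\le k$.

\emph{Step 3: Growth estimates.}\\
Fix $k\ge1$. Apply \eqref{e:cyc} to the pairs $(\bx^i_t,\bu^i_t)$, visited in
the order $t=0,k,k-1,\dots,1,0$, and keep only the first square. This gives
\[
\tfrac1{2L_i}\|\bu^i_k-\bu^i_0\|^2
\le\sum_{t=1}^k\scal{\bu^i_t-\bu^i_0}{\bx^i_t-\bx^i_{t-1}} .
\]
Insert $\bx^i_t=\bx^1_t+\bb^i_t$, add over $i$, and sum the terms containing
$\bb^i$ by parts:
\begin{equation}\label{e:long}
\sum_i\frac{\|\hat\bu^i_k\|^2}{2L_i}
\le\sum_{t=1}^k\scal{\bg_t-\bg_0}{\bx^1_t-\bx^1_{t-1}}
+\sum_i\sum_{t=1}^k\scal{\bu^i_t-\bu^i_{t-1}}{\bb^i_k-\bb^i_{t-1}} .
\end{equation}
By Lemma~\ref{l:lin}, the vector $\bx^1_t-\bx^1_{t-1}+h\bg_t$ is linear in
$\bs_{t-1}$, and
$\lim_\nu\|\bb^i_k-\bb^i_{t-1}\|\le K(1+\gamma_{k-t+1})$. By \eqref{e:norms},
$\scal{\bg_t-\bg_0}{\bg_t}\to\gamma_t^2/2$. Letting $\nu\to\infty$ in
\eqref{e:long}, we find
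\[
\sum_i\frac{\|\hat u^i_k\|^2}{2L_i}+\frac h2\sum_{t=1}^k\gamma_t^2
\le K\sum_{t=1}^k(1+\gamma_t)\le Kk+\frac h4\sum_{t=1}^k\gamma_t^2 .
\]
Hence $\sum_{t\le k}\gamma_t\le Kk$, and $\|\hat u^i_k\|^2\le Kk$ for $i\ge2$.
Averaging $\gamma_k\le\gamma_t+\gamma_{k-t}$ over $1\le t\le k$ shows that
$\gamma_k\le K$. Furthermore, $\hat u^1_k=\hat g_k-\sum_{i\ge2}\hat u^i_k$, and
$\hat u_{k,j}-\hat u_k^{\tau(j)}$ is an entry of $s_k$. Altogether,
\begin{equation}\label{e:growth}
\sup_k\|\hat g_k\|<\infty\quad\text{and}\quad\|\hat u_k\|=O(\sqrt k).
\end{equation}

\emph{Step 4: Centering.}\\
By Lemma~\ref{l:lin}\ref{lin2} and \eqref{e:growth}, the sequence
$(\hat x^1_{t+1}-\hat x^1_t)$ is bounded and has stationary increments. By
Lemma~\ref{l:erg} it has a mean, which we write as $-hv$. Subtract from
$(\hat z,\hat u,\hat x)$ a drift with data $(v,0,\dots,0)$, and call the result
$(z,u,x)$.

Then $(x^1_{t+1}-x^1_t)$ is stationary with mean $0$. By Lemma~\ref{l:lin},
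the sequences $(g_t)=(\hat g_t-v)$, $(r_t)$, and $(x_{t,j}-x_{t,l})$ are
stationary too. Thus $\|x_t\|=o(t)$ and $\|u_t\|=O(\sqrt t)$. It remains to
prove that the trajectory $(z,u,x)$ is an orbit.

\emph{Step 5: The numbers $a_{t,j}:=\scal{\hat\bu_{t,j}}{\bg_0}$ are bounded
in $\nu$.}\\
Suppose that $\tau(j)=\tau(l)$. Monotonicity and \eqref{e:split} show that
\begin{equation}\label{e:upper}
\theta_{t,j}>\theta_{t',l}\quad\Rightarrow\quad
a_{t,j}-a_{t',l}\ \text{ is bounded above in $\nu$.}
\end{equation}
Write $a^i_t:=a_{t,j(i)}$, so that $a_0^i=0$. By \eqref{e:upper}, each $a^i_t$
is bounded above. By \eqref{e:norms},
$\sum_ia^i_t=\scal{\bg_t-\bg_0}{\bg_0}\to-\gamma_t^2/2$. Hence each $a^i_t$ is
bounded.

Now let $\tau(j)=i$. For large $t$, there is $t'$ with
$\theta_{0,j(i)}<\theta_{t,j}<\theta_{t',j(i)}$, and so $a_{t,j}$ is bounded by
\eqref{e:upper}. For every $t$, the number $a_{t,j}-a^i_t$ differs by a bounded
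amount from $\scal{\bu_{t,j}-\bu^i_t}{\bg_t}$. By \eqref{e:shift}, boundedness
of the latter for one $t$ implies boundedness for all $t$. This proves the
claim.

\emph{Step 6: The removed drift does not affect cyclic monotonicity.}\\
Pass to a further subsequence along which all $a_{t,j}$ converge, and set
\[
\alpha_{t,j}:=\lim_\nu a_{t,j}+\scal{\hat u_{t,j}}{v}.
\]
Consider a cycle $I_0,\dots,I_M=I_0$ of index pairs $(t,j)$ with $\tau(j)=i$.
The sum in \eqref{e:cyc} does not change when a constant is added to all
$\eta_k$. So \eqref{e:cyc} for the stacked orbit, combined with
\eqref{e:split}, becomes in the limit
\begin{equation}\label{e:cyclim}
\sum_{k<M}\Big(\scal{u_{I_k}}{x_{I_{k+1}}-x_{I_k}}
+\tfrac1{2L_i}\|u_{I_{k+1}}-u_{I_k}\|^2\Big)
\le\sum_{k<M}(\theta_{I_{k+1}}-\theta_{I_k})\alpha_{I_k}.
\end{equation}
We claim that $\alpha_{t,j}$ depends only on $\tau(j)$. The right side of
\eqref{e:cyclim} then vanishes, and Fact~\ref{f:int} completes the proof.

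Let $\tau(j)=\tau(l)=i$. Because $g_t=\hat g_t-v$, we have
\begin{equation}\label{e:alpha}
\alpha_{t,j}-\alpha_{t',l}
=\lim_\nu\scal{\bu_{t,j}-\bu_{t',l}}{\bg_t}-\scal{u_{t,j}-u_{t',l}}{g_t}.
\end{equation}
By \eqref{e:shift} and stationarity, the right side is unchanged when $t$ and
$t'$ are both increased by $1$. Therefore $\alpha_{t,j}=\alpha_{0,j}+t\beta_i$
for some number $\beta_i$. Adding \eqref{e:alpha} over $i$, with $j=l=j(i)$,
$t=1$, and $t'=0$, gives
\[
\sum_i\beta_i=\gamma_1^2/2-\gamma_1^2/2=0 .
\]
For cycles of length two, \eqref{e:cyclim} implies
\begin{equation}\label{e:two}
(\theta_{k,j}-\theta_{0,l})(\alpha_{k,j}-\alpha_{0,l})
\le\scal{u_{k,j}-u_{0,l}}{x_{k,j}-x_{0,l}} .
\end{equation}
Set $Q^i_k:=\scal{u^i_k-u^i_0}{x^i_k-x^i_0}$. Taking $j=l=j(i)$ in
\eqref{e:two} yields $h\beta_ik^2\le Q^i_k=o(k^{3/2})$. So every $\beta_i$ is
nonpositive, and hence zero. In turn, $Q^i_k\ge0$. On the other hand, $(g_k)$
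and $(b^i_k)$ are bounded, and so
\[
\sum_iQ^i_k=\scal{g_k-g_0}{x^1_k-x^1_0}
+\sum_i\scal{u^i_k-u^i_0}{b^i_k-b^i_0}=o(k).
\]
Thus $Q^i_k=o(k)$ for each $i$. The right side of \eqref{e:two} differs from
$Q_k^i$ by $O(1+\|x_k\|+\|u_k\|)=o(k)$. Dividing \eqref{e:two} by $k$ and
letting $k\to\infty$, we get $\alpha_{0,j}\le\alpha_{0,l}$. By symmetry,
equality holds, and the claim follows.
\end{proof}

The problem in Theorem~\ref{t:alt}\ref{alt2} need not be nearly solvable. We
now repair this.

\begin{proposition}\label{p:real}
Suppose that Theorem~\ref{t:alt}\ref{alt2} holds, with orbit $(z,u,x)$.
\begin{enumerate}
\item\label{real1} $(z,u,x)$ is an orbit of a nearly solvable problem.
\item\label{real2} If $m=1$, then $(z,u,x)$ is an orbit of a solvable problem.
If moreover $q=1$, then $\scal{u_t}{p_{t'}-p_t}\le0$ for all $t$ and $t'$.
\item\label{real3} Let $q=m$ and $L'=(L_1,L_2',\dots,L_m')$, where
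$L_i<L_i'<\infty$ for $i\ge2$. Then some solvable problem of class $L'$ has an
orbit with $\|s_t\|\equiv1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $f_i=\env_{L_i}\varphi_i$, so that
$u_{t,j}\in\partial\varphi_{\tau(j)}(p_{t,j})$. Note that $\|p_{t,j}\|=o(t)$.
Also, if $\tau(j)=\tau(l)$, then $(p_{t'+n,l}-p_{t+n,j})_n$ is stationary.

\ref{real1}: Let $\bar g$ be the mean of $(g_t)$. Since $\sigma\bar g=\bar g$,
the number $\scal{\bar g}{p_{t+1,j}-p_{t,j}}$ does not depend on $t$. It
vanishes because $\|p_{t,j}\|=o(t)$. Hence all $p_{t,j}$ lie in
$H:=\{w\in Y\mid\scal{\bar g}{w}\ge-R\}$ for some $R\ge0$.

Replace $\varphi_1$ by $\varphi_1+\iota_H$. The trajectory remains an orbit,
and now $u^1_t-\bar g\in\dom f_1^*$. Since $u_t^i\in\dom f_i^*$, the convex set
$\dom F^*$ contains every $g_t-\bar g$. So its closure contains $0$.

\ref{real2}: We first make an observation that is valid for any $m$. Fix $i$,
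and suppose that $(u_{t,j})_t$ is stationary for each $j\in\tau^{-1}(i)$. Then
there are numbers $\mu_j$ such that
\begin{equation}\label{e:values}
(\forall j,l\in\tau^{-1}(i))(\forall t,t'\in\NN)\quad
\mu_l\ge\mu_j+\scal{u_{t,j}}{p_{t',l}-p_{t,j}} .
\end{equation}
Indeed, for every $n$, the difference
$\varphi_i(p_{t'+n,l})-\varphi_i(p_{t+n,j})$ lies between
$\scal{u_{t,j}}{p_{t',l}-p_{t,j}}$ and $\scal{u_{t',l}}{p_{t',l}-p_{t,j}}$.
With a Banach limit $\LIM$, we may therefore define
\[
\mu_j:=\LIM_n\big(\varphi_i(p_{n,j})-\varphi_i(p_{n,j(i)})\big),\qquad
\lambda:=\LIM_n\big(\varphi_i(p_{n+1,j(i)})-\varphi_i(p_{n,j(i)})\big).
\]
Then $\mu_l-\mu_j+(t'-t)\lambda\ge\scal{u_{t,j}}{p_{t',l}-p_{t,j}}$. The right
side is $o(|t'-t|)$ as $t'-t\to\pm\infty$. Hence $\lambda=0$, which proves
\eqref{e:values}.

If $m=1$, then $u_t$ is linear in $(s_t,g_t)$ and thus stationary. Set
\[
\varphi:=\max\Big\{\min_j\mu_j,\
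\sup_{t,j}\big(\mu_j+\scal{u_{t,j}}{\cdot-p_{t,j}}\big)\Big\}.
\]
By \eqref{e:values}, $\varphi(p_{t,j})=\mu_j$ and
$u_{t,j}\in\partial\varphi(p_{t,j})$. In particular, $\varphi$ attains its
minimum, and $\env_{L_1}\varphi$ is the required function. The last assertion
is \eqref{e:values} for $q=1$.

\ref{real3}: By Lemma~\ref{l:lin}\ref{lin3}, $\|z_t\|=o(t)$ and
$y_{t+1}=y_t-hg_t$. So $(r_t)$ has mean $0$, and hence so do $(g_t)$ and
$(b^i_t)$. By stationarity,
\[
\scal{g_k-g_0}{y_k-y_0}=-h\sum_{t<k}\scal{g_k-g_0}{g_t}
=h\big(\|g_0\|^2-\scal{g_k}{g_0}\big),
\]
which is bounded. Cocoercivity and Lemma~\ref{l:lin}\ref{lin1}\ref{lin3} now
give
\[
\sum_{i\ge2}\frac{\|u^i_k-u^i_0\|^2}{L_i}
\le\sum_i\scal{u^i_k-u^i_0}{x^i_k-x^i_0}
=\scal{g_k-g_0}{y_k-y_0}+O(1+\|u_k\|).
\]
As $(g_k)$ is bounded, it follows that $(u_k)$ is bounded.

By Lemma~\ref{l:erg}, each $(u^i_t)$ has a mean $\bar u^i$, and
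$\sum_i\bar u^i=0$. Subtract a drift with data $(\bar u^i)_i$. This drift is
constant, so the subtraction amounts to translating the $f_i$ and adding
linear functions to them. We may therefore assume that each $(u^i_t)$ is
stationary with mean $0$. Write $p^i_t:=p_{t,j(i)}$. Then \eqref{e:values}
reads $\scal{u^i_t}{p^i_{t'}-p^i_t}\le0$.

Put $\epsilon_1:=0$ and $\epsilon_i:=1/L_i-1/L_i'>0$ for $i\ge2$, and define
\[
C_i:=\big\{w\in Y\ \big|\ (\forall t)\
\scal{u^i_t}{w-p^i_t}\le\epsilon_i\|u^i_0\|^2\big\}.
\]
Since $\|u^i_t\|\equiv\|u^i_0\|$, the point $p^i_t+\epsilon_iu^i_t$ lies in
$C_i$, and $u^i_t$ is normal to $C_i$ there. Hence the trajectory is an orbit
for the functions $\env_{L_i'}\iota_{C_i}$, where $L_1':=L_1$.

Finally, let $\bar p^{\,i}_k:=\frac1k\sum_{t<k}p^i_t$. Then
$\scal{u^i_t}{\bar p^{\,i}_k-p^i_t}\le0$ for all $t$, and
$\bar p^{\,i}_k-\bar p^{\,1}_k\to0$. So $\bar p^{\,1}_k\in\bigcap_iC_i$ for
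large $k$, and the problem is solvable.
\end{proof}

\begin{theorem}[key estimate]\label{t:key}
Suppose that one of the following holds.
\begin{enumerate}[label={\rm(\alph*)}]
\item The method is regular.
\item $m=1$, and $u_n\to0$ for every orbit of every solvable problem.
\item $q=m$, and $r_n\to0$ for every orbit of every solvable problem of some
class $L'$ as in Proposition~\ref{p:real}\ref{real3}.
\end{enumerate}
Then $h>0$, and every orbit of every problem of class $L$ satisfies
\begin{equation}\label{e:key}
(\forall N\in\NN)\quad
\sup_{n\ge N}\|r_n\|^2+\sum_{n\ge N}\|s_n\|^2\le K\|r_N\|^2 .
\end{equation}
Moreover, $(g_n)$ converges strongly to the element of least norm in
$\overline{\dom}\,F^*$, and the method is regular.
\end{theorem}

\begin{proof}
In each case, $r_n\to0$ on all solvable problems of class $L$; in case (b), use
Lemma~\ref{l:lin}\ref{lin4}. Thus $h>0$ by Example~\ref{ex:h}. By
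\eqref{e:lip}, the residual of an orbit with $\|s_t\|\equiv1$ does not tend to
$0$. So Proposition~\ref{p:real} excludes Theorem~\ref{t:alt}\ref{alt2}, and
\eqref{e:window} holds. Letting $N\to\infty$ there, we get
$\sum_n\|s_n\|^2\le\kappa\|r_0\|^2$ on solvable problems.

Now take an orbit of an arbitrary problem, with $f_1=\env_{L_1}\varphi_1$, and
let $N\ge1$. Add to $\varphi_1$ the indicator function of a closed ball that
contains $p_{n,j}$ for all $n\le N$ and all $j$. The new objective is coercive,
so the new problem is solvable, and the orbit is unchanged up to time $N$.
Hence $\sum_n\|s_n\|^2\le\kappa\|r_0\|^2$ on all problems. Together with
\eqref{e:gmon} and Lemma~\ref{l:lin}\ref{lin1}, this gives \eqref{e:key} for
$N=0$. The general case follows because a tail of an orbit is an orbit.

By \eqref{e:key} and \eqref{e:gmon}, $s_n\to0$, $(r_n)$ is bounded, and
$\|g_n\|$ converges to some $\lambda$. Then \eqref{e:P1}, \eqref{e:P3}, and
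Lemma~\ref{l:lin}\ref{lin2} yield
\[
F(x^1_n)\le-h\lambda^2n+o(n)\quad\text{and}\quad\|x^1_n\|\le h\lambda n+o(n).
\]
If $v\in\dom F^*$, then $F(x^1_n)\ge-\|v\|\|x^1_n\|-F^*(v)$, and so
$\lambda\le\|v\|$. By \eqref{e:P2}, $g_n\in\dom F^*$. Thus $(g_n)$ is a
minimizing sequence for the norm on this convex set, and it converges to the
element of least norm in the closure. On a nearly solvable problem this element
is $0$, and hence $r_n\to0$.
\end{proof}

\section{The Opial property and the converse of Opial's Lemma}\label{s:opial}

\begin{theorem}[regular methods generate Opial sequences]\label{t:main}
Suppose that the method is regular. Consider an orbit of a solvable problem,
and set $M:=d_C(x^1_0)+\|r_0\|$. Then the following hold.
\begin{enumerate}
\item\label{main1} For each $j$, the sequence $(x_{n,j})_n$ is quasi-Fej\'er
monotone of type~I, and hence Opial, with respect to $C$.
\item\label{main2} These $q$ sequences converge weakly to the same point of
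$C$.
\item\label{main3} $F(x^1_n)-\min F=o(1/n)$ and $\|r_n\|=o(1/n)$. Moreover,
for all $n$,
\[
F(x^1_n)-\min F\le\frac{KM^2}{n+1}\quad\text{and}\quad
\|r_n\|\le\frac{KM}{n+1},
\]
where $K$ depends only on the method and on $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set
\[
\rho_n:=\|r_n\|,\quad\delta_n:=F(x^1_n)-\min F+\rho_n^2,\quad
R_n:=\sum_{k\ge n}\rho_k^2,\quad S_n:=\sum_{k<n}\|s_k\|.
\]

\emph{Step 1: Tail estimates.}\\
Sum \eqref{e:P3} from $N$ onward, and use \eqref{e:P1} and \eqref{e:key}. This
gives
\begin{equation}\label{e:tail}
(\forall n\ge N)\quad\delta_n+R_N\le K\delta_N .
\end{equation}
By \eqref{e:key}, $\rho_n\le K\rho_k$ for $k\le n$. Hence
\begin{equation}\label{e:rho}
(\forall n\ge2N)\quad(N+1)\rho_n^2\le KR_N\le K\delta_N .
\end{equation}
The Cauchy--Schwarz inequality, \eqref{e:key}, and \eqref{e:rho} now show that
\begin{equation}\label{e:dyad}
(\forall N\ge1)\quad S_{4N}-S_{2N}\le K\sqrt N\rho_{2N}\le K\sqrt{\delta_N}.
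\end{equation}

\emph{Step 2: Distances to solutions.}\\
Fix $c\in C$ and $j$, and put $\eta_n:=\|x_{n,j}-c\|$. By \eqref{e:P1},
\eqref{e:P2}, and Lemma~\ref{l:lin}\ref{lin1},
\begin{equation}\label{e:sub}
\delta_n\le\scal{g_n}{x_{n,j}-c}+K\rho_n^2\le K(\eta_n^2+\rho_n^2).
\end{equation}
In particular, $\delta_0\le KM^2$. The first inequality in \eqref{e:sub} gives
\begin{equation}\label{e:step}
\|x_{n,j}-hg_n-c\|^2\le\eta_n^2-2h\delta_n+K\rho_n^2 .
\end{equation}
By Lemma~\ref{l:lin}\ref{lin2}, it follows that
\[
\eta_{n+1}\le\sqrt{\eta_n^2+K\rho_n^2}+K\|s_n\|
\le\eta_n+\frac{K\rho_n^2}{\sqrt{\eta_n^2+\rho_n^2}}+K\|s_n\|,
\]
where $0/0:=0$. By \eqref{e:tail} and \eqref{e:sub},
$R_n\le K(\eta_n^2+\rho_n^2)$. Therefore
\begin{equation}\label{e:eps}
\eta_{n+1}\le\eta_n+\varepsilon_n,\quad\text{where}\quad
\varepsilon_n:=K\big(\rho_n^2/\sqrt{R_n}+\|s_n\|\big)
\end{equation}
does not depend on $c$. Since
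$\rho_n^2/\sqrt{R_n}\le2(\sqrt{R_n}-\sqrt{R_{n+1}})$ and $R_0\le KM^2$, we have
\begin{equation}\label{e:sumeps}
\sum_{k<n}\varepsilon_k\le K(M+S_n).
\end{equation}

\emph{Step 3: The sequence $(S_n)$ is bounded.}\\
Take $j=j(1)$ and $c=P_Cx^1_0$. Then $\eta_n\le K(M+S_n)$ by \eqref{e:eps} and
\eqref{e:sumeps}. By \eqref{e:step}, Lemma~\ref{l:lin}\ref{lin2}, and
\eqref{e:lip},
\[
\eta_{n+1}^2\le\eta_n^2-2h\delta_n+K\rho_n^2+K\|s_n\|\eta_n .
\]
Summing this inequality and using \eqref{e:tail}, we obtain
\begin{equation}\label{e:boot}
n\delta_n\le K\sum_{k<n}\delta_k\le K(M+S_n)^2 .
\end{equation}
As $\delta_N\le KM^2$ for all $N$, a first application of \eqref{e:dyad} gives
$S_n\le KM\log(n+2)$. Then \eqref{e:boot} gives
$\delta_{2^k}\le KM^2(k+1)^22^{-k}$. A second application of \eqref{e:dyad}
yields
\[
\sup_nS_n\le S_2+KM\sum_{k\ge0}(k+1)2^{-k/2}\le KM .
\]

\emph{Step 4: Conclusion.}\\
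By \eqref{e:sumeps}, $(\varepsilon_n)$ is summable, which proves \ref{main1}.
By \eqref{e:boot}, $\sum_k\delta_k\le KM^2$. By \eqref{e:tail},
$(n+1)\delta_n\le K\sum_{n/2\le k\le n}\delta_k$, and the right side is at most
$KM^2$ and tends to $0$. Together with \eqref{e:rho} for
$N=\lfloor n/2\rfloor$, this proves \ref{main3}.

Since $F$ is weakly lower semicontinuous, all weak cluster points of $(x^1_n)$
lie in $C$. Now \ref{main2} follows from Fact~\ref{f:opial} and
$x_{n,j}-x^1_n\to0$.
\end{proof}

A weakly convergent sequence need not have gradients that tend strongly to
zero. A converse of Opial's Lemma therefore requires one more argument.

\begin{theorem}[converse of Opial's Lemma]\label{t:conv}
Suppose that $q=m=1$ and $L_1<\infty$. If one of the following properties
holds for all orbits of all solvable problems, then each of them does.
\begin{enumerate}
\item\label{c1} $(x_n)$ is quasi-Fej\'er monotone of type~I with respect to
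$C$, and $F(x_n)-\min F$ and $\|\nabla F(x_n)\|$ are $o(1/n)$.
\item\label{c2} $(x_n)$ is Opial with respect to $C$, and its weak cluster
points lie in $C$.
\item\label{c3} $(x_n)$ converges weakly to a point of $C$.
\item\label{c4} $(x_n)$ is bounded, and its weak cluster points lie in $C$.
\item\label{c5} $\nabla F(x_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications
\ref{c1}$\Rightarrow$\ref{c2}$\Rightarrow$\ref{c3}$\Rightarrow$\ref{c4} are
clear, and \ref{c5}$\Rightarrow$\ref{c1} follows from Theorems~\ref{t:key} and
\ref{t:main}.

Assume \ref{c4}. Then $h>0$ by Example~\ref{ex:h}. On a solvable problem,
$(u_n)=(\nabla F(x_n))$ is bounded. By Lemma~\ref{l:lin}\ref{lin3}\ref{lin4},
\begin{equation}\label{e:bdd}
\text{$(r_n)$ and $(y_n)$ are bounded for every orbit of every solvable
problem.}
\end{equation}
If \eqref{e:window} holds, then $\sum_n\|s_n\|^2<\infty$ for these orbits. In
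that case \eqref{e:P1} and \eqref{e:P3} give $\sum_n\|r_n\|^2<\infty$, and
\ref{c5} follows.

It remains to exclude an orbit $(z,u,x)$ as in Theorem~\ref{t:alt}\ref{alt2}.
Here $(u_t)=(g_t)$ is stationary, and $u_0\ne0$ by Lemma~\ref{l:lin}\ref{lin4}
and \eqref{e:lip}. By Proposition~\ref{p:real}\ref{real2}, the orbit belongs to
a solvable problem. So $(p_t)$ and $(y_t)$ are bounded, and they have
stationary increments. By Lemma~\ref{l:erg}, we may assume after a translation
that
\[
p_t=\sigma^tp_0\quad\text{and}\quad y_t=\bar y+\sigma^tw,
\]
where $(\sigma^tp_0)$ and $(\sigma^tw)$ have mean $0$. The number
$\beta:=\scal{u_t}{p_t}$ does not depend on $t$, and
$\scal{u_t}{p_{t'}}\le\beta$ by Proposition~\ref{p:real}\ref{real2}. Averaging
over $t'$ shows that $\beta\ge0$.

\emph{Case 1: $\beta>0$.}
Let $\chi:=\sup_t\scal{u_t}{\cdot-p_t}$. Then $\chi(0)=-\beta$, $\chi(p_t)=0$,
and $u_t\in\partial\chi(p_t)$. The convex function
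\[
\varphi\colon Y\times\RR\to\RR\colon
(p,\xi)\mapsto\max\{0,\ \chi(p)+\beta\exp\xi\}
\]
attains its minimum at $(0,0)$. Let $(z',u',x')$ be any orbit for
$\psi:=\env_{L_1}(\beta\exp)$ on $\RR$, and set $p'_t:=x'_t-u'_t/L_1$. At
$(p_t,p'_t)$ the second term in the maximum is positive. Hence
$(u_t,u'_t)\in\partial\varphi(p_t,p'_t)$, and the two orbits together form an
orbit of the solvable problem $\env_{L_1}\varphi$.

By \ref{c4}, $(x'_t)$ is bounded. The derivative of $\psi$ is continuous and
positive, so $\inf_tu'_t>0$. Then $y'_{t+1}=y'_t-hu'_t\to-\infty$, which
contradicts \eqref{e:bdd}.

\emph{Case 2: $\beta=0$.}
For $k\in\mathbb Z$, the number $c_k:=-\scal{u_t}{p_{t+k}}$ is nonnegative and
does not depend on $t\ge\max\{0,-k\}$. We have
\[
h\sum_{k=1-n}^{n}c_k=-h\sum_{t<2n}\scal{u_t}{p_n}=\scal{y_{2n}-y_0}{p_n}
=\scal{\sigma^nw}{p_0}-\scal{w}{\sigma^np_0}.
\]
The left side is nonnegative and nondecreasing in $n$, while the right side has
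mean $0$. Hence all $c_k$ vanish, that is, $u_t\perp p_{t'}$ for all $t$ and
$t'$.

Let $P$ be the projector onto the closed span of the $u_t$. Then
$Px_t=u_t/L_1$, and so $(Pz_t,u_t,Px_t)$ is an orbit for
$\frac{L_1}{2}\|\cdot\|^2$. For this function the method is linear: its orbits
satisfy $u_t=\Lambda_tz_0$, with matrices $\Lambda_t\in\RR^{1\times d}$ that do
not depend on the space. On $\RR$, property \ref{c4} forces $\Lambda_t\to0$.
Thus $u_t\to0$ strongly, which contradicts $\|u_t\|\equiv\|u_0\|>0$.
\end{proof}

\section{An application and limiting examples}\label{s:ex}

For a general averaged mapping with a fixed point, the standard estimate for
the steps is $\|z_{n+1}-z_n\|=o(1/\sqrt n)$. In our setting, it improves by
itself.

\begin{corollary}[averaged splitting methods]\label{c:av}
Suppose that $q=m$ and $h\ne0$. Suppose also that, for every problem, the map
$T\colon z_0\mapsto z_1$ is averaged for some equivalent Hilbert norm on $X^d$.
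Then the method is regular. In particular, on solvable problems,
\[
\|z_{n+1}-z_n\|=o(1/n)\quad\text{and}\quad F(x^1_n)-\min F=o(1/n).
\]
\end{corollary}
\begin{proof}
Consider a nearly solvable problem. Let $v\in\partial F(x)$, and write
$v=\sum_ia_i$ with $a_i\in\partial f_i(x)$. Take the drift with data $a$ and
$x_{0,1}=x$, and let $z$ be its initial state. Then $a_\tau$ solves
\eqref{e:sys} for $w:=\one x-Da_\tau$, and $\|w-Ez\|\le K\|v\|$ by
Lemma~\ref{l:lin}\ref{lin5}. Since the solution of \eqref{e:sys} is Lipschitz
in $w$, it follows that $\|Tz-z\|\le K\|v\|$.

Hence $\inf_z\|Tz-z\|=0$. For an averaged mapping, the lengths of the steps
converge to this infimum \cite{BBR}. So $z_{n+1}-z_n\to0$, and $g_n\to0$ by
Lemma~\ref{l:lin}\ref{lin3}. Now apply Theorem~\ref{t:main}.
\end{proof}

\begin{example}[Douglas--Rachford]\label{ex:DR}
Let $q=m=2$, $\gamma>0$, and $0<\lambda<2$. The iteration
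\begin{gather*}
x_{n,1}=\operatorname{Prox}_{\gamma f_{\tau(1)}}z_n,\qquad
x_{n,2}=\operatorname{Prox}_{\gamma f_{\tau(2)}}(2x_{n,1}-z_n),\\
z_{n+1}=z_n+\lambda(x_{n,2}-x_{n,1})
\end{gather*}
is a method with $A=e=\pi=1$, $B=-\lambda\gamma\one^\top$, $E=\one$, and
$D=-\gamma\big(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\big)$. In \ref{M3},
take $z=\gamma a_{\tau(1)}$. Here $h=\lambda\gamma$, and $T$ is averaged. So
both rates in Corollary~\ref{c:av} hold whenever $f_2$ has a Lipschitz gradient
and $F$ has a minimizer. No relation between $\gamma$ and $L_2$ is needed, and
the functions may be taken in either order.
\end{example}

We conclude with three examples that delimit Theorem~\ref{t:main}.

\begin{example}[the iterates need not be Fej\'er monotone]
Let $q=m=L_1=1$, and consider the heavy-ball method
\[
x_{n+1}=x_n+\tfrac14(x_n-x_{n-1})-\tfrac54\nabla F(x_n),
\]
with state $(x_n,x_{n-1})$. By the descent lemma, the quantity
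$F(x_n)+\frac1{10}\|x_n-x_{n-1}\|^2$ decreases by at least
$\frac1{10}\|x_{n+1}-x_n\|^2$ at each step. So $\nabla F(x_n)\to0$ on solvable
problems, and the method is regular by Theorem~\ref{t:key}. For
$F=\frac12|\cdot|^2$ on $\RR$, one orbit is
$1,0,-\frac14,0,\frac1{16},\dots$. Its distance to $C=\{0\}$ is not eventually
decreasing. Hence it is neither Fej\'er monotone nor Fej\'er* monotone (see
\cite{AB2} for the latter notion).
\end{example}

\begin{example}[the uniform rates are exact for every regular method]
Let the method be regular, and fix a large $N$. On $\RR$, take
$f_1:=\env_{L_1}(\frac1N\max\{\cdot,0\})$ and $f_i:=0$ for $i\ge2$. The drift
with data $(1/N,0,\dots,0)$ and $x_0^1=2h$ agrees with an orbit up to time $N$.
For this orbit, $M\le K$, $g_N=1/N$, and $F(x^1_N)-\min F\ge h/(2N)$.
\end{example}

\begin{example}[two nonsmooth functions]
Apply the iteration of Example~\ref{ex:DR} with $\lambda=1$ to the indicator
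functions of two lines in $\RR^2$ that meet at the origin at an angle
$\vartheta$. Then
$\|z_{n+1}-z_n\|=\sin\vartheta\,\cos^n\vartheta\,\|z_0\|$. For
$\vartheta=1/\sqrt n$, this is of order $\|z_0\|/\sqrt n$. So the residual
bound in Theorem~\ref{t:main}\ref{main3} fails if $L_2=\infty$ is allowed. We
do not know whether regularity still implies weak convergence in that case.
\end{example}

\end{document}
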